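# Self-Auditing Defenses against Adversarial State Perturbations of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against state perturbations in reinforcement learning (RL) are usually tuned to an attack budget that the defender does not know. We show that an agent can adapt to the actual attack from perturbed observations alone, with no rewards or true states at test time. For a finite Markov decision process (MDP) with a known transition model, we give a polynomial-time purifier that takes no budget as input and does not depend on the policy it protects. Suppose that perturbing a state changes its transition probabilities by at most a known factor $\lambda$. Then, against every adaptive attacker, and for all policies and bounded metric losses at once, its long-run error is at most $3\lambda^2$ times that of the best defense along the same trajectory that knows the policy, the true past and the distribution of perturbation sizes. Against an unknown hard budget, the factor can be reduced to $2\lambda^2$. The constants 3 and 2 are optimal at $\lambda=1$. For arbitrary finite episodic MDPs, we combine online the optimal history-dependent defenses for different budgets, assumed given. If returns lie in $[0,1]$ and the action gap is $\Delta$, the long-run loss of return is at most $1+1/\Delta$ times that of the optimal defense for the true budget. This ratio is also optimal, whereas the ratio of a fixed policy can be arbitrarily large.

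## 1 Introduction

A trained RL agent can be misled by small changes to the states it observes (Huang et al., 2017). The standard remedies regularize the policy over an $\epsilon$-ball (Zhang et al., 2020; Liang et al., 2022) or train it against a learned attacker (Zhang et al., 2021). Sun & Zheng (2024) act pessimistically on a belief about the true state, which they obtain either from history or from a diffusion model that purifies the observation. Purification is attractive because one module can serve many policies, and in their experiments it worked across several budgets.

Two difficulties remain. First, the right defense depends on the attack. Preparing for a large budget sacrifices reward under weak attacks, and preparing for a small one fails under strong attacks. Sun & Zheng conjectured that no fixed policy is optimal against all attacks, and suggested adapting the policy online. In their model, however, the deployed agent sees neither rewards nor true states, so it cannot tell when it has made a mistake. Second, adaptive attacks reduce the measured robustness of purifiers (Lee & Kim, 2023). We know of no result that compares a policy-independent purifier with the optimal defense, up to a constant factor, on an arbitrary state distribution.

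In this work, we let the defense audit its own outputs. Consider the states on which an optimal defense can be fooled. If the true state and the purified state are both close to the observation and call for different actions, one of them is such a state. The environment produces these states at their natural rate. It is therefore enough that the purifier does not produce them much more often, and the purifier can check this without feedback.

The main obstacle is the meaning of "close" when no budget is known. The purified state must be about as close to the observation as the true state is, at every scale, although the true distances are never revealed. We construct an observable statistic whose mean is a lower bound on how often the attacker exceeds each radius, and we credit it to the purifier in a no-regret scheme. Our results, all for finite MDPs, are as follows.

- **A purifier with no budget** (Theorem 1). It loses a factor $3\lambda^2$ against the best informed defense along the same trajectory, or $2\lambda^2$ against a hard budget. An additive term accounts for steps where a perturbation changes the transition probabilities by more than the factor $\lambda$.
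- **Optimality** (Theorem 2). These two guarantees lie on a curve of tradeoffs. For independent states and general metric losses, no task-independent purifier improves any point of the curve.
- **Arbitrary dynamics** (Theorem 3). In repeated episodes, given the optimal defense for each budget, not knowing the budget costs a factor 2 in state estimation, at most 3 in preserving a policy's actions, and $1+1/\Delta$ in loss of return under an action gap $\Delta$. The first and last factors are optimal.

## 2 Background

### 2.1 State Adversarial Attacks in RL

Let $\langle S,A,P,R\rangle$ be a finite MDP with a metric $d$ on $S$. The set $S$ may include invalid states that the environment never produces. Let $0=\epsilon_1<\dots<\epsilon_m$ be the values of $d$, so $m\le |S|^2$. We write $B_\epsilon(s)$ for the closed ball of radius $\epsilon$, and $\mu(\phi)$ for the mean of $\phi$ under $\mu$.

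Starting from fixed $s_0=\tilde s_0$ and $a_0$, each step $t=1,\dots,T$ proceeds as follows.

1. The environment draws $s_t$ from $P_t:=P(\cdot\mid s_{t-1},a_{t-1})$.
2. The attacker chooses any $\tilde s_t\in S$. It knows $s_t$ and the entire past, including the defender's memory.
3. A *purifier* outputs $\hat s_t\in S$, using the observations so far and the earlier actions.
4. An action $a_t$ is chosen by any rule based on what has happened so far, such as $a_t=\pi(\hat s_t)$.

Put $d_t=d(s_t,\tilde s_t)$ and $N(\epsilon)=|\{t:d_t>\epsilon\}|$. The attacker has *budget* $\epsilon$ if $N(\epsilon)=0$ always. The defender knows $P$ and $d$, but observes neither true states nor rewards.

### 2.2 Tasks and Optimal Defenses

**Definition 1.** A *task* is a map $f$ from $S$ to a compact metric space $(Y,\rho)$ of diameter at most 1. The purifier's error on it is
$$\mathrm{Err}_f=\sum_t\rho\big(f(s_t),f(\hat s_t)\big).$$

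If $f$ is a deterministic policy and $\rho$ is the discrete metric, the error counts wrong actions. A stochastic policy under total variation is another task. So is $s\mapsto Q^*(s,\cdot)$ under the rescaled maximum norm, whose error controls the value lost by acting greedily on $\hat s_t$.

A *defense* for $f$ maps each observation $o$ to a distribution $g(o)$ on $Y$. Its loss is $\ell_g(s,o)=\mathbb E_{y\sim g(o)}\,\rho(f(s),y)$. Our benchmark may use a different defense at each step, chosen with knowledge of $f$, $P_t$ and $N(\cdot)$.

**Definition 2.** With the realized $P_1,\dots,P_T$ and $N(\cdot)$ held fixed, let
$$\mathrm{OPT}_f=\min_{g_1,\dots,g_T}\ \max_{\omega_1,\dots,\omega_T}\ \sum_t\mathbb E_{s\sim P_t,\ o\sim\omega_t(s)}\,\ell_{g_t}(s,o).$$
The maximum is over randomized attacks with $\sum_t\Pr[d(s,o)>\epsilon]\le N(\epsilon)$ for all $\epsilon\ge0$.

A *penalty* is a nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$. Define
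$$\phi_{g,\psi}(s)=\max_{o}\big[\ell_g(s,o)-\psi(d(s,o))\big]\in[0,1],\qquad \mathcal R_{f,\psi}(\mu)=\min_g\mu(\phi_{g,\psi}).$$
Linear programming duality (Lemma 1) gives
$$\mathrm{OPT}_f=\min_\psi\sum_t\big[\mathcal R_{f,\psi}(P_t)+\psi(d_t)\big].\tag{1}$$

For $\psi=\mathbf 1[\,\cdot>\epsilon]$ we write $\mathcal R_{f,\epsilon}$. This is the optimal robust error at budget $\epsilon$. An attacker with that budget can force error $\mathcal R_{f,\epsilon}(P_t)$ at step $t$ on any defense, even one that knows all earlier true states.

### 2.3 Repeated Episodes

We also consider $K$ episodes of length $H$ with a fixed initial distribution. The state includes the step number, rewards are nonnegative, and every return lies in $[0,1]$. The attacker may adapt across episodes.

Let $V^*$ and $Q^*$ be the optimal value functions without attacks, and put $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. The *loss* of an episode is the shortfall of its expected return from the clean optimum. By telescoping, it equals $\mathbb E\sum_h\mathrm{gap}(s_h,a_h)$.

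Let $L(\epsilon)$ be the least loss that a randomized history-dependent policy can guarantee against budget $\epsilon$. The MDP has *action gap* $\Delta\in(0,1]$ if each state has a unique optimal action and every other action has gap at least $\Delta$. Related work is discussed in Appendix A.

## 3 Self-Auditing Defenses

We first show why a defense must adapt and what adaptation cannot achieve. We then present the purifier and its matching lower bound, and finally treat arbitrary dynamics.

### 3.1 The Cost of an Unknown Budget

**Proposition 1.** There are two-state MDPs with $H=1$ and $L(0)=0$ that have the following properties.

1. For any $p\in(0,1/2]$, there is one with $L(1)\le p$ in which every fixed policy loses either more than $p/2$ without an attack, or at least $1/4$ under some attack of budget 1.
2. For any $\Delta\in(0,1]$, there is one with action gap $\Delta$ and $L(1)=\Delta/2$ in which every adaptive agent that loses $o(K)$ without an attack loses at least $(1+1/\Delta)KL(1)-o(K)$ under some attack of budget 1.

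Part 1 confirms the conjecture of Sun & Zheng in the worst case. Part 2 with $\Delta=1$ shows that an unknown hard budget costs at least a factor 2 in wrong actions, even when the task is known.

### 3.2 Strategy I - Auditing the Purified States

Let $x_t=(\tilde s_{t-1},a_{t-1})$, and let $\bar P_t=P(\cdot\mid x_t)$ be the model's prediction from the last observation. A *test* is a function $\phi(x,s)\in[0,1]$, and we write $\phi_t=\phi(x_t,\cdot)$.

The purifier keeps a weight for each test in a finite class $\Phi$ and for each radius $\epsilon_j$. A test gains weight when purified states score much higher on it than samples from the model do. A radius gains weight when the purifier exceeds it more often than the evidence against the attacker justifies.

Fix $\beta>0$ and $\lambda\ge1$, and put
$$\kappa=1+\beta,\qquad \kappa'=1+1/\beta,\qquad M=\lambda(\kappa+\kappa'),\qquad n=|\Phi|+m.$$
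Note that $1/\kappa+1/\kappa'=1$. The learning rate is $\eta=\sqrt{2\ln n/T}/M$.

**Algorithm 1: Self-Auditing Purification.** At each step $t$:

1. Set probabilities $w_t(i)\propto\exp\big(\eta\sum_{t'<t}u_{t'}(i)\big)$ over $i\in\Phi\sqcup\{1,\dots,m\}$.
2. Define a price on states and a charge on distances:
$$F_t(s)=\sum_{\phi}w_t(\phi)\phi_t(s),\qquad G_t(r)=\sum_jw_t(j)\mathbf 1[r>\epsilon_j].$$
3. Observe $\tilde s_t$. Output a minimizer $\hat s_t$ of $F_t(s)+G_t(d(s,\tilde s_t))$, and let $c_t$ be the minimum.
4. Draw $z_t\sim\bar P_t$. Let $W_j=\sum_{i=1}^jw_t(i)$ and $I_j=[\kappa'W_{j-1},\kappa'W_j)$. Compute the *evidence*
$$e_t(j)=\frac1{|I_j|}\int_{I_j}\Big(\mathbf 1[c_t>v]-\lambda\mathbf 1[\kappa F_t(z_t)>v]\Big)\,dv.$$
5. Set
$$u_t(\phi)=\phi_t(\hat s_t)-\kappa\lambda\,\phi_t(z_t),\qquad u_t(j)=\mathbf 1[d(\hat s_t,\tilde s_t)>\epsilon_j]-\kappa'e_t(j).$$

Step 4 is the new ingredient. The true state is a candidate in step 3, so $c_t$ can be large only if the true state is expensive or far from the observation. The sample $z_t$ measures how often it is expensive. Any excess is evidence that it is far.

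### 3.3 Bounding the Error due to an Unknown Attack

Let $\delta_t$ be the least $\delta\ge0$ such that, for every $E\subseteq S$,
$$P_t(E)\le\lambda\bar P_t(E)+\delta\qquad\text{and}\qquad\bar P_t(E)\le\lambda P_t(E)+\delta.\tag{2}$$
The algorithm does not need to know $\delta_t$. Three cases are of interest.

- If the next-state distribution does not depend on the current state, then $\delta_t=0$ with $\lambda=1$.
- If $\ln P(s'\mid\cdot,a)$ is $l$-Lipschitz, then $\delta_t=0$ whenever $d_{t-1}\le(\ln\lambda)/l$.
- If $P(s'\mid\cdot,a)$ is $l_p$-Lipschitz, as Sun & Zheng assume, then $\delta_t\le l_p|S|d_{t-1}/2$ with $\lambda=1$.

For $\xi\in(0,1)$, put $\Gamma=\sum_t\delta_t+\sqrt{2T\ln(2n/\xi)}$.

**Theorem 1.** Run Algorithm 1 with $\Phi$ the class of all $\{0,1\}$-valued tests, so that $\ln n=O(|S|^2|A|)$. Each step takes $O(|S|+m)$ real operations and one sample from the model. For every attacker and action rule, with probability at least $1-\xi$, all tasks $f$ and penalties $\psi$ satisfy
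$$\mathrm{Err}_f\le(2+\beta)\lambda^2\sum_t\mathcal R_{f,\psi}(P_t)+\Big(2+\frac1\beta\Big)\sum_t\psi(d_t)+8M\Gamma.\tag{3}$$

With $\beta=1$, equations (1) and (3) give
$$\mathrm{Err}_f\le3\lambda^2\,\mathrm{OPT}_f+32\lambda\Gamma.$$
This covers frequent small perturbations, rare large ones and all mixtures of the two. With $\psi=\mathbf 1[\,\cdot>\epsilon]$, we obtain for all $\epsilon$ simultaneously
$$\mathrm{Err}_f\le(2+\beta)\lambda^2\sum_t\mathcal R_{f,\epsilon}(P_t)+(2+1/\beta)N(\epsilon)+8M\Gamma.$$
The comparison is made at the attacker's own radius. If the attacker has a budget and all $\delta_t$ vanish, then $\beta=T^{-1/4}$ gives the factor $2\lambda^2$ with an additive $O(T^{3/4})$ term. Without an attack, the error rate tends to zero in every finite MDP.

The proof, in Appendix B.2, shows that the purified states score at most $\kappa\lambda$ times as much as model samples on every test. They also exceed every radius at most $\kappa'$ times as often as the attacker does. We apply these facts to the test $\phi_{g,\psi}$ of an optimal defense, which the algorithm never computes.

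The additive term depends on the tests only through $\ln|\Phi|$. With a smaller class, the same argument competes with every defense whose function $\phi_{g,\psi}$ lies in that class.

The next theorem shows that the coefficients in (3) cannot be improved.

**Theorem 2.** Consider MDPs with one action whose states are drawn independently from a distribution $\mu$. Let $C_1,C_2\ge0$. Suppose that each such MDP has a possibly randomized purifier, independent of the task, such that
$$\mathbb E\,\mathrm{Err}_f\le C_1T\,\mathcal R_{f,\psi}(\mu)+C_2\,\mathbb E\sum_t\psi(d_t)+o(T)$$
for every task, penalty and stationary attack. Then $C_1,C_2>2$ and
$$(C_1-2)(C_2-2)\ge1.$$
In particular, no ratio below 3 with respect to $\mathrm{OPT}_f$ can be guaranteed.

The proof, in Appendix B.3, builds many attacks that produce the same distribution of observations. Each is economical at a different scale. A graph of large girth then turns the purifier's unavoidable compromise into error on a task.

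### 3.4 Strategy II - Auditing a Family of Defenses

For deterministic dynamics, $\delta_t$ can equal 1 at every step, and Theorem 1 says nothing. In repeated episodes, we can instead audit a family of history-dependent defenses. Besides $L(\epsilon)$, we use two benchmarks.

- $\mathcal R^H_f(\epsilon)$ is the least expected error per step that a history-dependent estimator of $f(s_h)$ can guarantee against budget $\epsilon$, however the actions are chosen.
- $p_\pi(\epsilon)$, for a deterministic policy $\pi$, is the least failure probability that a history-dependent policy can guarantee against budget $\epsilon$. An episode *fails* if $a_h\ne\pi(s_h)$ at some step.

Let $N^{\mathrm{ep}}(\epsilon)$ be the number of episodes containing a perturbation larger than $\epsilon$.

**Theorem 3.** Consider any finite episodic MDP. Suppose we are given the relevant benchmark values for $\epsilon_1,\dots,\epsilon_m$, together with defenses that attain them. Let $\beta\in(0,1/2]$ and $\mathrm{Reg}(n)=(5/\beta)\sqrt{2K\ln n}$. There are algorithms that do not know $\epsilon$ and satisfy the following for every $\epsilon$.

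**(a) Purification.** For a finite class $\mathcal F$ of tasks, a single purifier satisfies, for every $f\in\mathcal F$, every action rule and every attacker with budget $\epsilon$,
$$\mathbb E\,\mathrm{Err}_f/H\le2K\mathcal R_f^H(\epsilon)+\beta K+\mathrm{Reg}(m|\mathcal F|).$$

**(b) Actions.** Given $\pi$, against every attacker the expected number of failed episodes is at most
$$(3+4\beta)Kp_\pi(\epsilon)+(1+1/\beta)\,\mathbb EN^{\mathrm{ep}}(\epsilon)+\mathrm{Reg}(m).$$

**(c) Returns.** If the MDP has a known action gap $\Delta$, then against every attacker the total loss is at most
$$\Big(1+\frac{1+4\beta}{\Delta}\Big)KL(\epsilon)+(1+1/\beta)\,\mathbb EN^{\mathrm{ep}}(\epsilon)+\mathrm{Reg}(m).$$

Against a hard budget, $\beta=K^{-1/4}$ gives the long-run ratios $2$, $3$ and $1+1/\Delta$. By Proposition 1, the first and the last are optimal.

In (b) and (c), all the defenses receive the observations and propose actions. Frequent disagreement among them shows that the attacker exceeds the smaller radii, and this is credited to those radii as in Algorithm 1. Appendix B.4 gives the algorithms and proofs. They use only that each defense meets its stated value, so they apply equally to suboptimal defenses with certified bounds.

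## 4 Conclusion and Limitations

An agent can adapt to an attack of unknown size without learning whether any of its decisions was right. When states are independent, the exact price for a task-independent purifier is 2 against hard budgets and 3 against arbitrary attacks. The upper bounds extend to MDPs whose transitions are insensitive to perturbations, and a related method gives the exact price for returns in episodic MDPs with an action gap.

The results have several limitations. First, Theorem 1 compares defenses along the trajectory actually followed, and it is useful only when $\sum_t\delta_t$ is small. Second, Theorem 3 removes the condition on the dynamics but needs the individual defenses as input, and these can be hard to compute. Third, we prove that 3 is optimal only for general metric losses. For counting wrong actions, and in Theorem 3(b), we leave a gap between 2 and 3. Finally, our running time is polynomial in the size of a tabular MDP. Implementing the tests and the minimization with learned models is left to future work.

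## References

- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Y. Blau, T. Michaeli. The perception-distortion tradeoff. CVPR, 2018.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- S. Chen, N. Carlini, D. Wagner. Stateful detection of black-box adversarial attacks. SPAI, 2020.
- T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- T. Franzmeyer et al. Illusory attacks: Information-theoretic detectability matters in adversarial attacks. ICLR, 2024.
- A. Goldenshluger, O. Lepski. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 2011.
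- Z. Hou, X. Liu. Towards one-for-all robustness across a continuum of threat levels. arXiv:2609.02440, 2026.
- S. Huang et al. Adversarial attacks on neural network policies. arXiv:1702.02284, 2017.
- B. Kalyanasundaram, K. Pruhs. The online transportation problem. *SIAM J. Discrete Math.*, 2000.
- B. G. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- M. Lee, D. Kim. Robust evaluation of diffusion-based adversarial purification. ICCV, 2023.
- Y. Liang, Y. Sun, R. Zheng, F. Huang. Efficient adversarial training without attacking: Worst-case-aware robust reinforcement learning. NeurIPS, 2022.
- X. Liu, C. Deng, Y. Sun, Y. Liang, F. Huang. Beyond worst-case attacks: Robust RL with adaptive defense via non-dominated policies. ICLR, 2024.
- J. McMahan, Y. Wu, X. Zhu, Q. Xie. Optimal attack and defense for reinforcement learning. AAAI, 2024.
- O. Montasser, S. Hanneke, N. Srebro. Transductive robust learning guarantees. AISTATS, 2022.
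- W. Nie et al. Diffusion models for adversarial purification. ICML, 2022.
- A. Sandroni. The reproducible properties of correct forecasts. *Int. J. Game Theory*, 2003.
- A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.
- X. Sun, Z. Zheng. Belief-enriched pessimistic Q-learning against adversarial state perturbations. ICLR, 2024.
- A. Venkatesh, X. Sun, Z. Zheng. Pessimistic-behavior / greedy-target Q-learning against adversarial state perturbations. arXiv:2611.35520, 2026.
- C. Xiao et al. DensePure: Understanding diffusion models towards adversarial robustness. arXiv:2211.00322, 2022.
- H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.
- H. Zhang, H. Chen, D. Boning, C.-J. Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. ICLR, 2021.

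# Appendix

## A Related Work

### A.1 State Perturbation Attacks and Defenses

Zhang et al. (2020) formalized state-adversarial MDPs. For a known perturbation set, McMahan et al. (2024) show that optimal defense is NP-hard, and Kaplowitz et al. (2026) compute approximate history-dependent equilibria. The cost of defending against the wrong budget is observed by Venkatesh et al. (2026) in RL and by Hou & Liu (2026) in classification. Liu et al. (2024) adapt among pretrained policies with a bandit algorithm, which requires rewards at test time. Our lower bounds use attacks that cannot be told apart statistically, an idea studied by Franzmeyer et al. (2024).

### A.2 Purification and Test-Time Adaptation

Diffusion purifiers (Nie et al., 2022; Xiao et al., 2022) treat each input separately. Chen et al. (2020) keep a history of queries to detect black-box attacks.

The closest guarantee that we know is that of Montasser et al. (2022). They obtain a factor 2 for a transductive learner that receives labeled data, the perturbation set and the whole perturbed test set at once. Our purifier receives none of these, and serves all tasks simultaneously.

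Losing a factor 2 by returning a plausible sample goes back to Cover & Hart (1967), and also appears in Blau & Michaeli (2018). Equation (1) is a version of standard duality for adversarial risk (Sinha et al., 2018; Bhagoji et al., 2019).

### A.3 Online Learning and Adaptive Estimation

Passing many statistical tests online follows Blackwell (1956) and Sandroni (2003). The difference here is that the targets $N(\epsilon)$ are unobserved. Trading extra capacity for shorter distances is familiar from online transportation (Kalyanasundaram & Pruhs, 2000). Theorem 3 is an online, closed-loop relative of Lepski's method (Goldenshluger & Lepski, 2011), which also infers an unknown bias from disagreements between estimators. The constants 2 and 3 occur in a different dichotomy for density estimation (Bousquet et al., 2019).

## B Proofs

We use two standard facts.

**Exponential weights** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For any sequence $u_t\in[-M,M]^n$, the weights $w_t\propto\exp(\eta\sum_{t'<t}u_{t'})$ with $\eta=\sqrt{2\ln n/T}/M$ satisfy
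$$\max_i\sum_tu_t(i)\le\sum_t\langle w_t,u_t\rangle+M\sqrt{2T\ln n}.\tag{4}$$
The statement is deterministic, so $u_t$ may depend on $w_t$.

**Hoeffding–Azuma inequality.** If $Z_t$ is an adapted sequence with $|Z_t|\le B$, then with probability at least $1-\xi'$, the sum $\sum_tZ_t$ exceeds the sum of the conditional means by at most $B\sqrt{2T\ln(1/\xi')}$.

### B.1 Proof of Proposition 1

Let $S=A=\{0,1\}$ and $d(0,1)=1$.

For part 1, state 1 has probability $p$, and the reward is $\mathbf 1[a=s]$. Always playing 0 shows that $L(1)\le p$. A fixed policy whose clean loss is at most $p/2$ must play 1 on observation 1 with probability at least $1/2$. An attacker who always shows 1 then inflicts a loss of at least $(1-p)/2\ge1/4$.

For part 2, the states are equally likely. Let $R(s,s)=1$, $R(0,1)=0$ and $R(1,0)=1-\Delta$. Always playing 0 loses $\Delta/2$, and no policy does better against a constant observation. Hence $L(1)=\Delta/2$.

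Without an attack, an action that differs from the observation costs at least $\Delta$. An agent with loss $o(K)$ therefore copies the observation in all but $o(K)$ episodes, in expectation. The attack $\tilde s=1-s$ leaves the law of the observations unchanged, so the agent behaves in the same way. It then loses at least $K(1+\Delta)/2-o(K)$. ∎

### B.2 Proof of Theorem 1

**Lemma 1.** Equation (1) holds.

*Proof.* Fix $g_1,\dots,g_T$. The attacker's problem is a bounded linear program, and it is feasible because the attacker may leave the states unchanged. Only the constraints at $\epsilon_1,\dots,\epsilon_m$ matter.

Give these constraints multipliers $y_j\ge0$, and let $\psi=\sum_jy_j\mathbf 1[\,\cdot>\epsilon_j]$. Then $\sum_jy_jN(\epsilon_j)=\sum_t\psi(d_t)$. By strong duality, the value of the program is
$$\min_\psi\sum_t\big[P_t(\phi_{g_t,\psi})+\psi(d_t)\big].$$
Replacing $\psi$ by $\min(\psi,1)$ leaves $\phi_{g_t,\psi}$ unchanged, because $\ell_{g_t}\le1$ and the choice $o=s$ already gives a nonnegative value. We may therefore restrict to penalties. Minimizing over the $g_t$ proves the claim. ∎

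The next lemma contains the main argument. It holds for any finite class $\Phi$.

**Lemma 2.** Let $\hat d_t=d(\hat s_t,\tilde s_t)$. With probability at least $1-\xi$, for all $\phi\in\Phi$ and all $j$,
$$\sum_t\phi_t(s_t)\le\lambda\sum_t\bar P_t(\phi_t)+\Gamma,\tag{5}$$
$$\sum_t\phi_t(\hat s_t)\le\kappa\lambda\sum_t\bar P_t(\phi_t)+3M\Gamma,\tag{6}$$
$$\sum_t\mathbf 1[\hat d_t>\epsilon_j]\le\kappa'N(\epsilon_j)+3M\Gamma.\tag{7}$$

*Proof.* Let $\mathbb E_t$ denote expectation given everything before $s_t$ is drawn. This information determines $w_t$, $F_t$, the intervals $I_j$, and $P_t,\bar P_t,\delta_t$. By integrating over level sets, (2) extends from sets to $[0,1]$-valued functions.

For $v\ge0$, define
$$\chi_t(v)=\mathbf 1[\kappa F_t(s_t)>v]-\lambda\mathbf 1[\kappa F_t(z_t)>v].$$
Then $|\chi_t|\le\lambda$, and $\chi_t(v)=0$ for $v\ge\kappa$ because $F_t\le1$. By (2), $\mathbb E_t\chi_t(v)\le\delta_t$. The attacker's current move does not affect $\chi_t$.

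*Step 1: the evidence does not overstate the attack.* Let $v\in I_j$. Suppose that $\kappa F_t(s_t)\le v$ and $d_t\le\epsilon_j$. Then $G_t(d_t)\le W_{j-1}\le v/\kappa'$, so
$$c_t\le F_t(s_t)+G_t(d_t)\le v/\kappa+v/\kappa'=v.$$
Thus, for all $v\in I_j$,
$$\mathbf 1[c_t>v]\le\mathbf 1[\kappa F_t(s_t)>v]+\mathbf 1[d_t>\epsilon_j].\tag{8}$$
Averaging over $I_j$ gives
$$e_t(j)\le\mathbf 1[d_t>\epsilon_j]+\frac1{|I_j|}\int_{I_j}\chi_t(v)\,dv.\tag{9}$$
The last term has magnitude at most $\lambda$ and conditional mean at most $\delta_t$.

*Step 2: the evidence pays for the purifier's cost.* For $v\ge\kappa'W_m$, we always have $G_t(d_t)\le v/\kappa'$. So for these $v$, inequality (8) holds without its last term. Since $|I_j|=\kappa'w_t(j)$,
$$\begin{aligned}\langle w_t,u_t\rangle&=c_t-\lambda\kappa F_t(z_t)-\sum_j|I_j|\,e_t(j)\\&=\int_{\kappa'W_m}^\infty\Big(\mathbf 1[c_t>v]-\lambda\mathbf 1[\kappa F_t(z_t)>v]\Big)\,dv\\&\le\int_{\kappa'W_m}^\infty\chi_t(v)\,dv.\end{aligned}\tag{10}$$
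The last integral has magnitude at most $\kappa\lambda$ and conditional mean at most $\kappa\delta_t$.

*Step 3: summation.* Apply the Hoeffding–Azuma inequality with $\xi'=\xi/(2n)$ to the last terms of (9) and (10), and to $\phi_t(s_t)$ and $\phi_t(z_t)$ for each $\phi$. These are $m+1+2|\Phi|\le2n$ sequences. Work on the event that all the resulting bounds hold.

Inequality (5) follows from (2). By (10), $\sum_t\langle w_t,u_t\rangle\le M\Gamma$. Since $|e_t(j)|\le\lambda$, all payoffs lie in $[-M,M]$. Hence (4) gives
$$\sum_tu_t(i)\le2M\Gamma\qquad\text{for every }i.$$

For $i=\phi$, combine this with $\sum_t\phi_t(z_t)\le\sum_t\bar P_t(\phi_t)+\Gamma$ to obtain (6). For $i=j$, combine it with $\sum_te_t(j)\le N(\epsilon_j)+\lambda\Gamma$, which follows from (9), to obtain (7). ∎

With Lemma 2 in hand, we can prove the theorem.

*Proof of Theorem 1.* Work on the event of Lemma 2. Every test is a convex combination of $\{0,1\}$-valued tests, so (5) and (6) hold for all tests. On the values of $d$, every penalty has the form $\sum_jy_j\mathbf 1[\,\cdot>\epsilon_j]$ with $y_j\ge0$ and $\sum_jy_j\le1$. Therefore (7) gives
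$$\sum_t\psi(\hat d_t)\le\kappa'\sum_t\psi(d_t)+3M\Gamma.\tag{11}$$

Fix $f$ and $\psi$. For each $x\in S\times A$, let $g_x$ attain $\mathcal R_{f,\psi}(P(\cdot\mid x))$, and define the test $\phi(x,\cdot)=\phi_{g_x,\psi}$. The triangle inequality gives
$$\begin{aligned}\rho(f(s_t),f(\hat s_t))&\le\ell_{g_{x_t}}(s_t,\tilde s_t)+\ell_{g_{x_t}}(\hat s_t,\tilde s_t)\\&\le\phi_t(s_t)+\psi(d_t)+\phi_t(\hat s_t)+\psi(\hat d_t).\end{aligned}$$
Evaluating an optimal defense for $P_t$ under $\bar P_t$ and using (2), we also have
$$\bar P_t(\phi_t)=\mathcal R_{f,\psi}(\bar P_t)\le\lambda\mathcal R_{f,\psi}(P_t)+\delta_t.$$
Sum over $t$ and apply (5), (6) and (11). This yields (3), because the additive terms total at most
$$\Gamma+6M\Gamma+(1+\kappa)\lambda\sum_t\delta_t\le8M\Gamma.$$

It remains to bound the running time. The cumulative payoff of a test is $\sum_{x,s}\phi(x,s)U(x,s)$, for counters $U(x,s)$ of which at most two change per step. The unnormalized weights of the $\{0,1\}$-valued tests therefore sum to $Z=\prod_{x,s}(1+e^{\eta U(x,s)})$. If those of the radii sum to $Z'$, then
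$$F_t(s)=\frac{Z}{Z+Z'}\cdot\frac{e^{\eta U(x_t,s)}}{1+e^{\eta U(x_t,s)}}.$$
The function $G_t$ is a table of prefix sums, and each $e_t(j)$ is determined by the lengths of two intervals. Each step thus takes $O(|S|+m)$ operations. ∎

### B.3 Proof of Theorem 2

**The state space.** Fix integers $q\ge2$ and $0\le k\le q$, and let $\tau\in(0,1/2]$. Put $D=\lceil5/\tau\rceil+1$. Consider the complete bipartite graph whose left vertices are the types $\theta\in\{-k,\dots,q-k-1\}$ and whose right vertices are the types $x\in\{0,\dots,q-1\}$.

Take a finite connected covering graph with girth greater than $2D$. Such covers exist because free groups are residually finite. Let $S$ be its vertex set. Call the left vertices *valid* and the right vertices *signals*. Each vertex has exactly one neighbor of each type on the other side, and all types are equally frequent.

Let $\mu$ be uniform on the valid states. On an edge with types $(\theta,x)$, set
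$$d=1+(x-\theta)_+/(2q)<2.$$
Set $d=2$ on all other pairs of distinct states. All nonzero distances lie in $[1,2]$, so $d$ is a metric.

**The attacks.** For $y\in\{0,\dots,q-1\}$, attack $y$ moves a valid state of type $\theta$ to its neighbor of type $x\equiv\theta+y\pmod q$. This is a perfect matching. Hence, under every one of these attacks, the observations are independent uniform signals.

Under attack $y$, we have $x-\theta>y$ exactly when $\theta+y<0$. This has probability $(k-y)_+/q$.

**The tasks.** For a valid state $s$ of type $\theta$, put $\varphi(s)=\tau+\theta_+/q$. Give each edge the weight
$$c_y(s,o)=\varphi(s)+\mathbf 1[x-\theta>y]\in[\tau,5/2].$$
Let $\rho_y$ be one fifth of the resulting shortest-path distance, truncated at 1. Add a point $\bot$ at distance 1 from all others. The task $f_y$ maps each valid state to itself and each signal to $\bot$.

Let $\psi_y(r)$ equal $0$ for $r\le1+y/(2q)$, equal $1/5$ for $1+y/(2q)<r<2$, and equal $1$ for $r\ge2$. The defense $g(o)=o$ has $\phi_{g,\psi_y}\le\varphi/5$ on valid states. Thus
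$$5\,\mathcal R_{f_y,\psi_y}(\mu)\le\mu(\varphi)=\tau+\frac{(q-k)(q-k-1)}{2q^2}=:J_1.$$
For uniformly random $y$, under attack $y$, we also have
$$5\,\mathbb E\,\psi_y(d_t)=\frac{k(k+1)}{2q^2}=:J_2.$$

**Every output commits to one neighbor.** Fix a signal $o$ and an output $\hat s$. We claim that there is a neighbor $s'$ of $o$, independent of $y$, such that every other neighbor $s$ satisfies
$$5\rho_y(f_y(s),f_y(\hat s))\ge c_y(s,o)+c_y(s',o).\tag{12}$$

The right side is at most 5. So the claim is immediate if $\hat s$ is a signal, and we may assume that $\hat s$ is valid. By the girth bound, any two vertices are joined by at most one simple path with at most $D$ edges. Let $s'$ be the vertex following $o$ on that path to $\hat s$. If there is no such path, let $s'$ be any neighbor.

Suppose that $s\ne s'$ and the left side of (12) is below 5. A lightest path from $s$ to $\hat s$ then has fewer than $5/\tau\le D-1$ edges. It must pass through $o$, since otherwise prefixing the edge $os$ would show that $s'=s$. By uniqueness, it uses both edges $so$ and $os'$. This proves (12).

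**Averaging.** Choose $y$ uniformly and run attack $y$. The observations and the purifier's outputs are independent of $y$. Given them, $s_t$ is uniform among the $q$ neighbors of $o=\tilde s_t$. So $s_t=s'$ with probability $1/q$.

If $o$ has type $x$ and $s'$ has type $\theta'$, then
$$\mathbb E_y\,c_y(s',o)\ge\frac{\theta'_++\min\{(x-\theta')_+,\,q\}}{q}\ge\frac xq.$$
Moreover, $\mathbb E\,c_y(s_t,o)=J_1+J_2$. By (12), five times the expected error per step is at least
$$J_1+J_2+\frac{q-1}{2q}-\frac5q.$$
Averaging the assumed guarantee over $y$ and letting $T\to\infty$ bounds this quantity by $C_1J_1+C_2J_2$.

Now let $\tau\to0$, $q\to\infty$ and $k/q\to b\in(0,1)$. We obtain
$$(1-b)^2+b^2+1\le C_1(1-b)^2+C_2b^2.$$
With $r=(1-b)/b$, this reads
$$(C_1-2)r+(C_2-2)/r\ge2.$$
It holds for all $r>0$, so both coefficients are positive and their product is at least 1.

Finally, by (1), a ratio $C$ with respect to $\mathrm{OPT}_f$ implies the hypothesis with $C_1=C_2=C$. Hence $C\ge3$. ∎

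### B.4 Proof of Theorem 3

It suffices to consider $\epsilon\in\{\epsilon_1,\dots,\epsilon_m\}$. All three parts use the following scheme. There are $n$ *experts*, listed by nondecreasing radius, and expert $i$ has a certified value $r_i\in[0,1]$.

**Algorithm 2: Self-Auditing Aggregation.** In each episode:

1. Form exponential weights $w$ from past payoffs, tuned for $K$ rounds and $M=5/\beta$.
2. Write $w=w^-+w^+$, where $w^-$ consists of the first $\beta$ of the mass in the listed order. One expert may be split between the two parts.
3. Play the episode and observe a disagreement $X_i\in[0,1]$ for each expert.
4. Record the payoffs
$$u(i)=X_i-\zeta r_i-\frac{w^-(i)}{w(i)}E_i.$$

The way to play, the constant $\zeta$ and the evidence $E_i$ are specified below. Expectations within an episode are conditional on all earlier episodes.

**Part (a).** The experts are the pairs $i=(f,j)$. Each has the optimal estimator of $f$ at budget $\epsilon_j$, and $r_i=\mathcal R_f^H(\epsilon_j)$. Let $\ell_{i,h}(s)$ be the expected distance from $f(s)$ to that estimator's output at step $h$.

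Output a minimizer $\hat s_h$ of $\sum_iw(i)\ell_{i,h}(s)$. Set
$$X_i=\frac1H\sum_h\ell_{i,h}(\hat s_h),\qquad\zeta=1,\qquad E_i=\frac{\langle w,X-r\rangle-\beta}{\beta}.$$
Then $\langle w,u\rangle=\beta$ and $|u(i)|\le2+1/\beta\le5/\beta$.

Let $Z_i=\frac1H\sum_h\ell_{i,h}(s_h)$. Call expert $i$ *sound* if its radius is at least the attacker's budget. Sound experts satisfy $\mathbb EZ_i\le r_i$. The choice of $\hat s_h$ gives $\langle w,X\rangle\le\langle w,Z\rangle$. Hence $\mathbb E\langle w,X-r\rangle$ is at most the total weight of the unsound experts.

If $i$ is sound and $w^-(i)>0$, all unsound experts precede it, so their total weight is at most $\beta$. Thus the evidence term of a sound expert always has nonpositive mean. By (4), the expected sum of its $X_i$ over all episodes is at most $Kr_i+\beta K+\mathrm{Reg}(n)$.

By the triangle inequality, an episode's error on $f$ is at most $H(X_i+Z_i)$. This proves (a).

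**Parts (b) and (c).** Expert $j$ is the optimal policy $g_j$ for budget $\epsilon_j$. It maps the observed history to a distribution on actions. In (b), set $r_j=p_\pi(\epsilon_j)$.

In (c), let $\pi$ be the clean optimal policy and set $r_j=L(\epsilon_j)/\Delta$. Discard the experts with $r_j>1$, for which the claimed bound exceeds $K$. The expert with radius zero remains.

All experts start an episode *active*. After each observation, every active expert draws a proposal with fresh randomness. An expert whose proposal differs from the executed action is *overruled*, and is inactive for the rest of the episode. Let $X_j$ indicate that expert $j$ is overruled. The executed action is chosen as follows.

- In (b), draw an expert $I\sim w^+/(1-\beta)$ before the episode and follow it throughout.
- In (c), execute an action whose active proposers have the greatest total $w^+$-weight.

Call a proposal of expert $j$ *covered* if no perturbation so far in the episode, including the current one, has exceeded $\epsilon_j$.

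**Lemma 3.** However the executed actions are chosen, the following hold. In (b), the probability that some covered proposal of $j$ differs from $\pi(s_h)$ is at most $r_j$. In (c), the expected sum of the gaps of its covered proposals is at most $L(\epsilon_j)$.

*Proof.* Let $U(\sigma,s)\ge0$ be the largest expected future cost that an attacker with budget $\epsilon_j$ can inflict on $g_j$, given the observed history $\sigma$ and the new true state $s$. In (c),
$$U(\sigma,s)=\max_{o\in B_{\epsilon_j}(s)}\mathbb E_{a\sim g_j(\sigma,o)}\Big[\mathrm{gap}(s,a)+\sum_{s'}P(s'\mid s,a)\,U\big((\sigma,o,a),s'\big)\Big],$$
with $U=0$ after step $H$. The mean of $U$ at the start of the episode is $L(\epsilon_j)$.

In the actual episode, a covered proposal has exactly the law $g_j(\sigma,o)$. If it is executed, the next state follows the displayed kernel. If it is overruled, or the next perturbation is too large, there are no further covered proposals, so the nonnegative continuation is replaced by zero. Backward induction therefore bounds the expected cost of the remaining covered proposals by $U$.

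For (b), replace the bracket by 1 if $a\ne\pi(s)$, and by its second term otherwise. The same induction applies. ∎

In (b), let $Z_j$ indicate that some covered proposal of $j$ differs from $\pi(s_h)$. In (c), let $Z_j$ count such proposals. Lemma 3 gives $\mathbb EZ_j\le r_j$ in both cases, using the action gap in (c). In (b), this also holds conditionally on $I$.

Let $N_j$ indicate that the episode contains a perturbation larger than $\epsilon_j$. Choose $J$ so that $w^-$ is supported on $j\le J$ and $w^+$ on $j\ge J$. A bar denotes an average under $w^+/(1-\beta)$. Put $\alpha=2$ in (b) and $\alpha=1$ in (c).

**Lemma 4.** We have $\mathbb E\bar X\le\alpha\bar r+\mathbb EN_J$. For $j\le J$, we have $\mathbb EX_j\le r_j+2\bar r+\mathbb EN_j$.

*Proof.* In (b), expert $I$ is never overruled. If $j$ is overruled, then the proposals of $j$ and $I$ differ at that step, so one of them differs from $\pi(s_h)$. Therefore
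$$X_j\le Z_j+Z_I+N_{\min(j,J)}.$$
Both claims follow from $\mathbb EZ_I\le\bar r$.

In (c), the $w^+$-weight overruled at a step is at most the active $w^+$-weight that does not propose $\pi(s_h)$. Summing over the steps gives $\bar X\le\bar Z$ whenever $N_J=0$. Since $\bar X\le1$ always, the first claim follows.

Now let $j\le J\le i$, and suppose $N_j=0$, so that $N_J=0$ as well. If $j$ is overruled and $i$ never is, their proposals differ at some step. Hence $X_j\le Z_j+Z_i+X_i$. Averaging over $i$ gives
$$X_j\le Z_j+\bar Z+\bar X\le Z_j+2\bar Z.$$
Since $X_j\le1$ always, the second claim follows. ∎

We complete the algorithm by setting
$$\zeta=\alpha+\frac{2\beta}{1-\beta}\le\alpha+4\beta,\qquad E_j=X_j-r_j-2\bar r+\frac{1-\beta}{\beta}\,(\bar X-\alpha\bar r).$$
Then $|u(j)|\le4+(1+2/\beta)\le5/\beta$. The terms involving $X$ cancel in the weighted payoff:
$$\langle w,u\rangle=\langle w^-,r\rangle+\big(2\beta+(1-\beta)\alpha\big)\bar r-\zeta\langle w,r\rangle=(1-\zeta)\langle w^-,r\rangle\le0.$$

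If $w^-(j)>0$, then $j\le J$ and $N_J\le N_j$, so Lemma 4 gives $\mathbb EE_j\le\mathbb EN_j/\beta$. By (4), for every $j$,
$$\mathbb E\sum_{\text{episodes}}X_j\le\zeta Kr_j+\frac1\beta\,\mathbb EN^{\mathrm{ep}}(\epsilon_j)+\mathrm{Reg}(m).\tag{13}$$

In (b), an episode can fail only if $Z_j+X_j+N_j\ge1$. Summing over episodes and applying (13) proves (b).

In (c), consider the first step at which $j$ is overruled or a perturbation exceeds $\epsilon_j$. All earlier actions are covered proposals of $j$, so their gaps have expected sum at most $L(\epsilon_j)$ by Lemma 3. From that step on, the conditional expected sum of gaps equals $V^*$ at the current state minus a nonnegative expected return, and so is at most 1. The loss of the episode is therefore at most
$$L(\epsilon_j)+\mathbb EX_j+\mathbb EN_j.$$
Summing over episodes and applying (13) proves (c). ∎
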